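# THE QUADRATIC OBJECTIVE PENALTY FUNCTION FOR BILEVEL PROGRAMMING: COUNTEREXAMPLES AND A SHORT PROOF OF A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiang, Meng, Shen, and Xu asserted that their quadratic objective penalty algorithm solves a bilevel program whenever the data are continuous and the upper objective is coercive. This paper shows that the assertion is false, both for finite termination and for limit points, so it has no proof at full strength. A corrected convergence theorem is proved by applying one elementary lemma at each level. It needs two further hypotheses: upper semicontinuity of the lower value function, and approachability of the optimal value through the penalized problems. Neither can be omitted. For feasible problems with a convex lower level satisfying Slater's condition, both hypotheses are verified when the penalized lower problem is given a suitable tolerance. They are verified for the unchanged algorithm when the lower level is also smooth and strongly convex and the upper constraints are locally Lipschitz.

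**Keywords** Algorithm, bilevel programming, counterexample, penalty function, quadratic objective.

## 1 Introduction

The problem studied here is

$$
\begin{aligned}
\text{(BP)}\quad \min_{x,y}\quad & f_1(x,y)\\
\text{s.t.}\quad & g_i(x,y)\le 0,\quad i=1,\dots,p,\\
& y\in\operatorname*{argmin}_{y'}\{f_2(x,y') : h_j(x,y')\le 0,\ j=1,\dots,q\},
\end{aligned}
$$

where all functions are continuous on $R^n\times R^m$. Write $z=(x,y)$, $X=\{z: g_i(z)\le0\text{ for all }i\}$ and $Y=\{z: h_j(z)\le 0\text{ for all }j\}$. Let $f^*$ be the infimum of (BP), and let

$$v(x)=\inf\{f_2(x,y):(x,y)\in Y\}.$$

Thus $z$ is feasible for (BP) exactly when $z\in X\cap Y$ and $f_2(z)\le v(x)$. Optimality always means global optimality. We call $f_1$ coercive if $f_1(z)\to+\infty$ as $\|z\|\to\infty$.

Penalty methods replace constrained problems by unconstrained ones, and their classical convergence theory is in Fiacco and McCormick [1]. Penalizing the deviation of the objective from a parameter goes back at least to Morrison [2]. Meng, et al. developed this idea for nonlinear programs [3] and bilevel programs [4]. Aiyoshi and Shimizu [5] penalized the lower level of a bilevel program, and Ishizuka and Aiyoshi [6] penalized both levels. Loridan and Morgan [7, 8] studied general approximation schemes and the stabilizing effect of approximate lower solutions. More recently, Lu and Mei [9] and Royset [10] proved convergence for other formulations with penalized lower constraints. Royset also showed that a direct approximation of the lower level can fail, and used exact penalization at a single optimal solution, as we do in Section 3.

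Jiang, Meng, Shen, and Xu [11] applied a quadratic objective penalty at both levels. Their main result consists of an exactness statement [11, Theorem 2.1] and a convergence statement [11, Theorem 2.2].

**Both statements are false, so the simpler full-strength proof that this paper set out to give does not exist.** We give counterexamples (Examples 1–4) and a short proof of corrected statements (Theorems 2.1 and 2.3). Section 3 verifies the added hypotheses for convex lower levels under Slater's condition, either with a tolerance or under strong convexity and regularity.

The comparison of penalty values used below is the classical one of [1], which also appears in [11]. Condition (R) below is a version of the recovery-sequence condition of variational convergence, and the idea of a lower-level tolerance is that of [8]. We know of no earlier counterexample to [11].

## 2 The Penalized Problem and Its Convergence

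Let $Q(t)=\max\{t,0\}^2$, $G=\sum_i Q(g_i)$ and $H=\sum_j Q(h_j)$. The penalty functions of [11] are

$$F_1(z;M)=Q(f_1(z)-M)+M^2G(z),\qquad F_2(z;N)=Q(f_2(z)-N)+N^2H(z).$$

For a tolerance $\delta\ge0$, consider

$$
\begin{aligned}
\mathrm{BP}_\delta(M,N)\quad \min_{x,y}\quad & F_1(x,y;M)\\
\text{s.t.}\quad & F_2(x,y;N)\le(1+\delta)F_2(x,y';N)\quad\text{for all }y'\in R^m .
\end{aligned}
$$

The problem of [11] is the case $\delta=0$. The feasible set is closed, so if $f_1$ is coercive, an optimal solution exists whenever a feasible point does. The stopping test is

$$z\in X\cap Y,\qquad M<f_1(z),\qquad N<f_2(z),\qquad y\text{ minimizes }F_2(x,\cdot\,;N).\tag{T}$$

When $\delta=0$, its last condition holds at every feasible point of the subproblem.

Theorem 2.1 of [11] asserts that an optimal solution of $\mathrm{BP}_0(M,N)$ satisfying (T) is optimal for (BP). The correct statement is the following.

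**Theorem 2.1** *Let $z$ be an optimal solution of $\mathrm{BP}_\delta(M,N)$ satisfying* (T). *Then $z$ is feasible for* (BP). *It is optimal for* (BP) *if and only if some optimal solution of* (BP) *is feasible for $\mathrm{BP}_\delta(M,N)$.*

**Proof** If $(x,y')\in Y$, then (T) gives $0<Q(f_2(z)-N)\le Q(f_2(x,y')-N)$, so $f_2(z)\le f_2(x,y')$. Hence $z$ is feasible for (BP).

If an optimal solution $z^*$ of (BP) is feasible for $\mathrm{BP}_\delta(M,N)$, then $0<Q(f_1(z)-M)\le Q(f_1(z^*)-M)$, so $f_1(z)\le f^*$. For the converse, take $z^*=z$. ∎

The algorithm below is the QOPFA algorithm of [11] when every $\delta_k$ is zero, apart from a shift of the index.

**Algorithm**

**Step 1** Choose $M_1,N_1<0$ and $a>1$, and put $M_k=a^{k-1}M_1$, $N_k=a^{k-1}N_1$. Choose $\delta_k\ge 0$ with $\delta_k|N_k|\to0$. Set $k=1$.

**Step 2** Find an optimal solution $z^k=(x^k,y^k)$ of $\mathrm{BP}_{\delta_k}(M_k,N_k)$.

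**Step 3** If $z^k$ satisfies (T) with $(M,N)=(M_k,N_k)$, stop. Otherwise increase $k$ by one and return to Step 2.

For $\delta_k\equiv0$ and coercive $f_1$, Theorem 2.2 of [11] makes two claims:

- Part (i): a stopping point is optimal for (BP).
- Part (ii): an infinite sequence with $M_k<f_1(z^k)$ and $N_k<f_2(z^k)$ for large $k$ is bounded, and its limit points are optimal for (BP).

Our corrected theorem rests on one lemma.

**Lemma 2.2** *Let $f$ and $E\ge0$ be continuous, let $c\in R$ and $r_k\to+\infty$, and suppose that*

$$Q(f(z^k)+r_k)+r_k^2E(z^k)\le(c+r_k)^2+o(r_k).$$

*Then $\limsup f(z^k)\le c$, and $E(\bar z)=0$ at every limit point $\bar z$ of $\{z^k\}$.*

**Proof** Dropping the second term and taking square roots gives $f(z^k)+r_k\le c+r_k+o(1)$. Dividing the hypothesis by $r_k^2$ and passing to the limit along a subsequence converging to $\bar z$ gives $1+E(\bar z)\le1$. ∎

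**Theorem 2.3** *Let $f_1$ be coercive and let* (BP) *be feasible. Let $z^k$ be optimal for $\mathrm{BP}_{\delta_k}(M_k,N_k)$ for every $k$, with parameters as in Step* 1. *Assume:*

(U) *$v<+\infty$ everywhere, and $v$ is upper semicontinuous;*

(R) *for large $k$ there are feasible points $w^k$ of $\mathrm{BP}_{\delta_k}(M_k,N_k)$ with $\limsup f_1(w^k)\le f^*$ and $|M_k|G(w^k)\to0$.*

*Then $\{z^k\}$ is bounded, and each of its limit points is optimal for* (BP).

**Proof** Put $r_k=-M_k$ and $s_k=-N_k$. The value $f^*$ is finite, and (R) gives

$$F_1(z^k;M_k)\le F_1(w^k;M_k)\le(f^*+r_k)^2+o(r_k).$$

By Lemma 2.2, $\limsup f_1(z^k)\le f^*$, so $\{z^k\}$ is bounded. By the same lemma, each limit point $\bar z=(\bar x,\bar y)$ lies in $X$ and satisfies $f_1(\bar z)\le f^*$.

Pass to a subsequence converging to $\bar z$, and fix a real $c>v(\bar x)$. By (U), for large $k$ there is $\hat y^k$ with $(x^k,\hat y^k)\in Y$ and $f_2(x^k,\hat y^k)<c$. Hence

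$$F_2(z^k;N_k)\le(1+\delta_k)F_2(x^k,\hat y^k;N_k)\le(1+\delta_k)(c+s_k)^2=(c+s_k)^2+o(s_k).$$

By Lemma 2.2, $\bar z\in Y$ and $f_2(\bar z)\le c$. Letting $c\downarrow v(\bar x)$ shows that $\bar z$ is feasible for (BP), and therefore optimal. ∎

The inequalities $M_k<f_1(z^k)$ and $N_k<f_2(z^k)$ assumed in [11] are not needed here. For large $k$ they follow from boundedness.

The proofs in [11] have two gaps. First, they treat a feasible point of (BP) as feasible for $\mathrm{BP}_0(M,N)$. Second, they compare lower-level penalty values at two different upper decisions, $x^k$ and $\bar x$. Conditions (R) and (U), respectively, replace these steps.

The following examples show that the gaps cannot be filled. In all of them $x,y\in R$, $\delta_k\equiv0$, $f_1$ is coercive, and the only upper constraint is the vacuous one $g\equiv-1$.

**Example 1** (A wrong stop with convex quadratic data) Let

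$$f_1=(x+1)^2+(y-2)^2,\qquad f_2=(y-x)^2,\qquad h=-y.$$

The lower solution is $y=\max\{x,0\}$. On the branch $x\le0$, the minimum of $f_1$ is $4$, at $(-1,0)$. On the branch $x\ge0$ it is $9/2$, at $(1/2,1/2)$. So $f^*=4$.

Take $N=-1$ and any $M<0$. Then $F_2=((y-x)^2+1)^2+Q(-y)$. For $x\ge0$ its unique minimizer is $y=x$. For $x<0$, stationarity forces $x<y<0$ and

$$-y=2(y-x)\big((y-x)^2+1\big)\ge2(y-x).$$

Thus $y\le 2x/3$, and

$$f_1\ge(x+1)^2+(2-2x/3)^2=5-\tfrac23x+\tfrac{13}9x^2>5.$$

The unique optimal solution of $\mathrm{BP}_0(M,-1)$ is therefore $(1/2,1/2)$. It satisfies (T) but is not optimal for (BP). This refutes Theorems 2.1 and 2.2(i) of [11].

**Example 2** (A wrong stop for all negative parameters) Let

$$f_1=(x-1)^2+y^2,\qquad f_2=xy,\qquad h=\frac{y^2}{1+y^4}.$$

The only lower feasible point is $y=0$, so the optimal solution is $(1,0)$.

Let $M,N<0$. For $x\ne0$, the function $F_2(x,\cdot\,;N)$ is positive and tends to $0$ as $xy\to-\infty$, so it has no minimizer. For $x=0$, its only minimizer is $y=0$. Hence $(0,0)$ is the only feasible point of $\mathrm{BP}_0(M,N)$. It satisfies (T) and is not optimal. Taking the parameters sufficiently negative therefore does not repair the assertion.

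**Example 3** (A wrong limit; (R) cannot be omitted) Let

$$f_1=x^2+y^2,\qquad f_2=y^2(y-1)(y-2),\qquad h=y-1.$$

The lower solutions are $0$ and $1$. Thus $v\equiv0$, condition (U) holds, and the unique optimal solution is $(0,0)$.

For any $N<0$, we have $F_2\ge N^2$ when $y\notin(1,2)$. At $y=1$, the function $F_2$ has value $N^2$ and derivative $2N<0$. So its minimizers exist and all lie in $(1,2)$.

Consequently $x^k=0$ and $1<y^k<2$. Since $z^k\notin Y$, the algorithm never stops. Since $f_1\ge0$ and $f_2>-1$, we have $M_k<f_1(z^k)$ and $N_k<f_2(z^k)$ for large $k$. Yet every limit point has $\bar y\ge1$ and is not optimal. This refutes Theorem 2.2(ii) of [11] for every choice of $M_1$, $N_1$ and $a$.

**Example 4** (No optimal solution; (U) cannot be omitted) Let

$$f_1=x^2+y^2,\qquad f_2=(y-1)^2,\qquad h=xy.$$

The feasible set is $\{(x,0):x>0\}\cup\{(x,1):x\le0\}$. So $f^*=0$ is not attained, and no algorithm can produce an optimal solution.

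Let $s=-N\ge9$. The function $F_2(x,\cdot\,;N)$ is convex. Its derivative vanishes at the point $w=(x,y)$ given by

$$y=s^{-1/2},\qquad x>0,\qquad x^2=\frac{2(1-y)\big((1-y)^2+s\big)}{s^2y}.$$

Thus $w$ is feasible for $\mathrm{BP}_0(M,N)$, and

$$f_1(w)\le2(1+s)s^{-3/2}+s^{-1}<1.$$

The bound tends to $0$ as $s\to\infty$, so (R) holds.

For $N_1\le-9$ it follows that $f_1(z^k)<1$. By Theorem 2.1, a stopping point would have the form $(x,0)$ with $x>0$. But $\partial F_2/\partial y=-4(1+s)\neq 0$ there. Hence the algorithm never stops, and $z^k$ converges to the infeasible point $(0,0)$.

## 3 The Case of a Convex Lower Level

Throughout this section, $f_1$ is coercive, (BP) is feasible, and the following condition holds.

(C) For every $x$, the functions $f_2(x,\cdot)$ and $h_j(x,\cdot)$ are convex, and some $y$ satisfies $h_j(x,y)<0$ for all $j$.

Write $h=(h_1,\dots,h_q)$. We use the Kuhn–Tucker theorem [12, Theorem 28.2] in the following form. Let $f,h_1,\dots,h_q$ be finite convex functions on $R^m$, with all $h_j<0$ at some common point, and let $v=\inf\{f:h\le0\}$ be finite. Then some $\lambda\ge0$ satisfies $f+\lambda\cdot h\ge v$ everywhere. Call any such $\lambda$ a multiplier.

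**Lemma 3.1** *Condition* (U) *holds. Moreover,* (BP) *has an optimal solution $z^*=(x^*,y^*)$, and the lower problem at $x^*$ has a multiplier $\lambda$.*

**Proof** By (C), $v<+\infty$. Let $c>v(\bar x)$, and choose $y$ with $(\bar x,y)\in Y$ and $f_2(\bar x,y)<c$. Moving $y$ slightly toward a strictly feasible point makes every $h_j(\bar x,y)$ negative and keeps $f_2(\bar x,y)<c$. These strict inequalities persist for $x$ near $\bar x$, which proves (U).

The feasible set $X\cap Y\cap\{f_2\le v\}$ is therefore closed, and coercivity gives $z^*$. Since $v(x^*)=f_2(z^*)$ is finite, a multiplier exists. ∎

Fix $z^*$ and $\lambda$ as in the lemma. A small tolerance now restores both conclusions claimed in [11].

**Theorem 3.2** *Under the assumptions of this section, the following hold.*

(i) *If $\delta_kN_k^2\ge\|\lambda\|^2$, then the $k$-th subproblem has an optimal solution. If the algorithm stops at such a $k$, then $z^k$ is optimal for* (BP).

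(ii) *If $\delta_kN_k^2\ge\|\lambda\|^2$ for all large $k$, then any infinite sequence generated by the algorithm is bounded, and its limit points are optimal for* (BP).

**Proof** Let $N<0$. For every $y$, the multiplier inequality and the Cauchy–Schwarz inequality give

$$f_2(z^*)-N\le\max\{f_2(x^*,y)-N,0\}+\|\lambda\|\sqrt{H(x^*,y)}\le\sqrt{1+\|\lambda\|^2/N^2}\,\sqrt{F_2(x^*,y;N)}.$$

Since $F_2(z^*;N)=Q(f_2(z^*)-N)$, the point $z^*$ is feasible for $\mathrm{BP}_\delta(M,N)$ whenever $\delta N^2\ge\|\lambda\|^2$. Now apply Theorem 2.1, and Theorem 2.3 with $w^k=z^*$. ∎

If a bound $\Lambda\ge\|\lambda\|$ is known, the choice $\delta_k=\Lambda^2/N_k^2$ satisfies the condition for every $k$. The choice $\delta_k=|N_k|^{-3/2}$ satisfies the condition in (ii) without any knowledge of $\lambda$.

Under stronger assumptions, the claim about limit points also holds for the unchanged algorithm.

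**Theorem 3.3** *Suppose in addition that, for every $x$, the functions $f_2(x,\cdot)$ and $h_j(x,\cdot)$ are continuously differentiable, $f_2(x,\cdot)$ is strongly convex, and each $g_i(x,\cdot)$ is locally Lipschitz. Let $\delta_k\equiv0$. Then any infinite sequence of optimal solutions of $\mathrm{BP}_0(M_k,N_k)$, $k=1,2,\dots$, is bounded, and its limit points are optimal for* (BP).

**Proof** It suffices to verify (R). Write $f=f_2(x^*,\cdot)$, $h=h(x^*,\cdot)$, $v=v(x^*)$ and $s_k=-N_k$. Choose $\mu>0$ such that $f-\mu\|\cdot\|^2$ is convex.

Since $f$ is coercive, $F_2(x^*,\cdot\,;N_k)$ has a minimizer $\eta_k$. The point $w^k=(x^*,\eta_k)$ is feasible for the $k$-th subproblem. Since $f$ is bounded below, $f(\eta_k)+s_k>0$ for large $k$. Comparison with $y^*$ then gives $f(\eta_k)\le v$, so $\{f(\eta_k)\}$ is bounded. Put

$$u_k=\max\{h(\eta_k),0\}\ \text{(componentwise)},\qquad \lambda_k=\frac{s_k^2\,u_k}{f(\eta_k)+s_k}.$$

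Stationarity of $F_2$ says that $\eta_k$ minimizes the convex function $f+\lambda_k\cdot h$. Hence

$$f(\eta_k)+\lambda_k\cdot u_k\le f(y)+\lambda_k\cdot h(y)\quad\text{for all }y.\tag{1}$$

Taking $y=y^*$ gives $f(\eta_k)+\lambda_k\cdot u_k\le v$.

For any multiplier $\lambda'$, the function $f+\lambda'\cdot h$ attains its minimum $v$ at $y^*$. Strong convexity gives $v+\mu\|\eta_k-y^*\|^2\le f(\eta_k)+\lambda'\cdot u_k$. Combining these two inequalities and multiplying by $s_k$ yields

$$\mu s_k\|\eta_k-y^*\|^2\le\big(1+f(\eta_k)/s_k\big)\,(\lambda'-\lambda_k)\cdot\lambda_k.\tag{2}$$

With $\lambda'=\lambda$, inequality (2) shows first that $\|\lambda_k\|\le\|\lambda\|$, and then that $\eta_k\to y^*$. By (1), every limit point of $\{\lambda_k\}$ is a multiplier. Using that limit point as $\lambda'$ in (2) gives $s_k\|\eta_k-y^*\|^2\to0$ along the corresponding subsequence. Every subsequence contains such a subsequence, so the whole sequence tends to $0$.

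Finally, $f_1(w^k)\to f^*$. Since $z^*\in X$ and each $g_i(x^*,\cdot)$ is locally Lipschitz, $G(w^k)=O(\|\eta_k-y^*\|^2)$. The ratio $M_k/N_k$ is constant, so $|M_k|G(w^k)\to0$. This proves (R). ∎

Example 1 satisfies all the assumptions of Theorem 3.3. Even in this class, therefore, the stopping test with $\delta_k\equiv0$ does not certify optimality. The last example shows that the single-level algorithm proposed in [11] for convex lower levels also fails.

**Example 5** The QCOPFA algorithm of [11] fixes $N<\min f_2$ and minimizes

$$Q(f_1-M_k)+M_k^2E,\qquad E=G+H+\|\nabla_yF_2\|^2.$$

It stops when $E(z^k)=0$ and $M_k<f_1(z^k)$. Take the data of Example 1 and any $N<0$. Then $E$ vanishes exactly on the ray $\{(t,t):t\ge0\}$.

Since $E$ is a sum of squares of locally Lipschitz functions, it vanishes to second order at its zeros. A minimizer on the ray would therefore satisfy $\nabla f_1=0$. This holds only at $(-1,2)$, so the algorithm never stops.

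Comparison with $(1/2,1/2)$ and Lemma 2.2 show that the iterates are bounded, and that their limit points lie on the ray with $f_1\le9/2$. The iterates thus converge to the nonoptimal point $(1/2,1/2)$, although $M_k<0\le f_1(z^k)$ for all $k$. Hence Theorem 3.5(ii) of [11] is false as well.

As in [11], all results here concern global solutions of the subproblems, which are nonconvex in general. Nothing is claimed about local solutions or stationary points.
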